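# The Limits of Group-by-Group Estimation in Quantile Panel Data Models with Time Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum distance estimators of quantile panel data models reduce each group to a few numbers and then combine these numbers. We determine how well any such strategy can do when the model has unrestricted time effects. We consider $m$ groups, $n$ periods and one bounded regressor with nonvanishing two-way within variation. Outcomes are independent and bounded. Their densities may differ across observations, have bounded derivatives, and are bounded away from zero at the quantile. If each group is summarized once in $b\le\min(m,n)$ bits, the minimax rate for the slope is $1/b$, up to powers of $\log(mn)$. A fixed number of statistics per group, stored to polynomial precision, therefore gives at best a logarithmic rate, even when the time effects are pure location shifts. For $m=n$, we also find the summary length needed for the pooled rate $1/n$, with both measured up to logarithmic factors. It is $n$ bits per group if the groups are visited once, and $\sqrt n$ bits if they can be revisited any number of times. Four visits suffice. Least squares needs one number per group.

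## 1 Introduction

Many estimators of quantile panel data models work group by group. A first stage runs a quantile regression within each group, and a second stage combines the results. Chamberlain (1994), Galvao and Wang (2015), and Chetverikov, Larsen and Palmer (2016) all proceed in this way. Melly and Pons (2025) develop the idea into a general class of minimum distance (MD) estimators. With $m$ groups of size $n$ and $m(\log n)^2/n\to0$, they estimate the coefficients identified by within-group variation at the $\sqrt{mn}$ rate, although each group contributes only a fixed number of statistics of its outcomes.

In their conclusion, Melly and Pons name unrestricted time effects as a limitation. Time effects link all the groups, and they regard group-by-group computation as infeasible for this reason. The link does not settle the question, however. The time effects are nuisance parameters, and a better first stage might avoid estimating them. This happens for least squares, where one number per group reproduces the two-way fixed effects estimator. We ask whether anything similar is possible for quantiles. We allow arbitrary first and second stages and restrict only the length of each group's summary, to $b$ bits.

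Our first contribution is the minimax rate when each group is summarized once. For $b\le\min(m,n)$ and a regressor with two-way within variation, it is $1/b$ up to logarithmic factors. The incidental parameter problem thus returns, with the length of the summary in place of the length of the panel. If the first stage reports a fixed number of statistics to polynomial precision, the worst-case error is at least of order $1/\log^2(mn)$. This bound holds for every shape of the panel, even if the second stage is told the true time effects.

Our second contribution concerns iteration. One could estimate the time effects roughly, return to the groups, and repeat. In a square panel, we show that an error of order $1/n$ requires at least of order $\sqrt n/\log^2 n$ bits per group, however many passes are made. This result uses error distributions that vary over time.

Our third contribution is an estimator showing that the exponent $1/2$ is exact. It makes four passes, uses $O(\sqrt n\log^2n)$ bits per group, and has error $1/n$ up to logarithmic factors. Table 1 collects the results for square panels.

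**Table 1.** Bits per group needed for error $1/n$ when $m=n$

| Problem | One pass | Any number of passes |
|---|---|---|
| Mean regression | $1$ | $1$ |
| Quantile regression | $n$ | $\sqrt n$ |

*Note:* Both models have group and time effects. Errors and entries are up to powers of $\log n$. The quantile entries are necessary and sufficient under Assumptions 1–3.

The closest work on the model is Chiang, Galvao, Wei and Wu (2026). They show that pooled two-way quantile regression converges at the $\sqrt{mn}$ rate when $m$ and $n$ are proportional and each group's regressors and errors are i.i.d. over time. Their estimator uses all the data jointly. Volgushev, Chao and Cheng (2019) find limits on the number of groups for averaged quantile regressions, and Tan, Battey and Zhou (2022) study a procedure with several passes. The models in these two papers have no time effects. To our knowledge, no lower bound for general group-by-group estimators was available in the two-way model.

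Our paper also relates to the literature on estimation under communication constraints. Zhang et al. (2013), Braverman et al. (2016), and Han, Özgür and Weissman (2018) bound the cost of estimating a high-dimensional parameter. Szabó, Vuursteen and van Zanten (2023) treat testing in one round. Our parameter is a scalar, and its cost comes from the nuisance parameters.

We borrow several tools. The one-pass bound combines moment matching, as in Lepski, Nemirovski and Spokoiny (1999), with the hypercontractive analysis of short messages in Gavinsky et al. (2007). Dagan and Feldman (2020) also use moment matching against non-interactive procedures. Lemma 2 is a second-moment version, for many parties, of the inequality of Hadar, Liu, Polyanskiy and Shayevitz (2019), and it adapts their conditioning argument. Our estimator uses the multilevel idea of Giles (2008) and Rhee and Glynn (2015).

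Section 2 defines the model and the estimators. Section 3 states the lower bounds, Section 4 gives the matching upper bounds, and Section 5 concludes. All proofs are in the Appendix.

## 2 Model and Group-by-Group Estimators

### 2.1 Quantile Model

We observe $(y_{ij},x_{ij})$ for periods $i=1,\dots,n$ and groups $j=1,\dots,m$, where $m,n\ge2$. We call a pair $(i,j)$ a cell. Fix a compact set $\mathcal T\subset(0,1)$ and a quantile index $\tau\in\mathcal T$. The $\tau$ quantile of $y_{ij}$ is

$$q_{ij}=x_{ij}\beta+\alpha_j+\lambda_i. \tag{1}$$

The parameter of interest is the scalar $\beta$.

**Assumption 1 (Sampling).** The regressors are nonrandom with $|x_{ij}|\le1$. The outcomes are independent across cells.

**Assumption 2 (Outcome distribution).** The quantities $|\beta|,|\alpha_j|,|\lambda_i|,|y_{ij}|$ are at most $C_0$. Each $y_{ij}$ has a distribution function $F_{ij}$ and a differentiable density $f_{ij}$ on $\mathbb R$, with $f_{ij}\le C_0$, $|f_{ij}'|\le C_0$ and $f_{ij}(q_{ij})\ge1/C_0$.

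The density conditions correspond to Assumptions 3 and 4 of Melly and Pons (2025). The constant $C_0$ is fixed and sufficiently large, depending on $\mathcal T$ and $\tau$.

Let $\mathcal P$ be the set of distributions that satisfy (1) and Assumptions 1 and 2. We also consider two subsets.

- In $\mathcal P_{\mathcal T}$, model (1) holds at every quantile index in $\mathcal T$, with parameters that may depend on the index.
- In $\mathcal P_{\rm loc}$, the distribution of $y_{ij}-q_{ij}$ depends only on $j$ and $x_{ij}$. The time effects are then pure location shifts.

Only the upper bounds need a condition on the design. Let $\ddot x_{ij}$ be the residual from the least squares regression of $x_{ij}$ on group and time dummies.

**Assumption 3 (Within variation).** For a fixed $c_0>0$, $\ (mn)^{-1}\sum_{i,j}\ddot x_{ij}^2\ge c_0$.

**Notation.** We write $\Lambda=\log(mn)$. The positive constants $c$ and $C$ may change from line to line and depend only on $\mathcal T,\tau,C_0,c_0$.

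### 2.2 Group-by-Group Estimators

All the regressors and a random seed $U$, independent of the outcomes, are available at every stage. Only the outcomes are held by the groups.

In a *one-pass estimator with $b$ bits*, group $j$ reports a string of $b$ bits computed from $(y_{1j},\dots,y_{nj})$. The second stage computes $\hat\beta$ from the $m$ reports. Both stages may be arbitrary measurable functions.

In a *multi-pass estimator with $b$ bits*, groups report one bit at a time. Each bit may depend on the group's own outcomes and on all earlier bits of all groups. The earlier bits also determine which group reports next and when the procedure stops. No group reports more than $b$ bits in total. Anything the second stage could send back to the groups is therefore available to them at no cost. A pass is a round in which every group reports using only its own outcomes and the reports of earlier rounds.

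For $\mathcal Q\subset\mathcal P$, let $\mathcal R_1(b,\mathcal Q)$ be the infimum of the values $r$ for which some one-pass estimator with $b$ bits satisfies

$$\sup_{P\in\mathcal Q}P(|\hat\beta-\beta|>r)\le1/4 .$$

Define $\mathcal R_\infty(b,\mathcal Q)$ in the same way for multi-pass estimators.

**Remark 1 (Bits and real numbers).** One real number can encode a whole sample, so some limit on precision is needed. Storing $K$ statistics of polynomial size to polynomial precision takes $O(K\Lambda)$ bits. Corollary 1 restates our first bound without reference to bits.

### 2.3 Least Squares Group-by-Group Estimators

If (1) describes the mean, the two-way fixed effects estimator is

$$\hat\beta_{LS}=\sum_jT_j\Big/\sum_{i,j}\ddot x_{ij}^2,\qquad T_j=\sum_i\ddot x_{ij}y_{ij}.$$

With independent bounded outcomes and Assumption 3, it is $\sqrt{mn}$-consistent. It remains so when each $T_j$ is rounded to $O(\Lambda)$ bits. The time effects enter each $T_j$ linearly and cancel in the sum. A quantile score instead compares $y_{ij}$ with a threshold that depends on $\lambda_i$, which the group does not know.

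## 3 Lower Bounds

### 3.1 One Pass

**Theorem 1 (One-pass lower bound).** *For all $m,n\ge2$, all $b\ge1$ and all regressors with $|x_{ij}|\le1$,*

$$\text{(i)}\quad \mathcal R_1(b,\mathcal P_{\mathcal T})\ge c\left(\frac1{\sqrt{mb}}+\frac1{(b+\log m)\log m}\right),$$

$$\text{(ii)}\quad \mathcal R_1(b,\mathcal P_{\rm loc})\ge\frac c{(b+\Lambda^3)\Lambda^3}.$$

*Both bounds remain valid if the second stage is given $\lambda_1,\dots,\lambda_n$.*

The bound in (i) does not involve $n$. Its first term shows that the $\sqrt{mn}$ rate requires $b$ to be at least proportional to $n$. Its second term shows that, for a given $b$, adding groups reduces the error at most logarithmically.

The idea is as follows. In our examples, $\alpha_j$ perturbs the outcome density in a direction that depends on the period, and these directions average to zero. A group cannot tell which combination of its observations measures $\alpha_j$. Its $b$ bits are then worth about $b$ observations, and this loss enters the slope through a second-order term that does not average out across groups.

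**Corollary 1 (Finitely many first-stage statistics).** *Fix $A\ge1$. Suppose that each group computes, in one pass, $K\le n$ real statistics bounded by $(mn)^A$. Suppose that $\hat\beta$ is a function of these statistics with Lipschitz constant at most $(mn)^A$ in the maximum norm. Then there is $c_A>0$ such that, for large $mn$,*

$$\sup_{P\in\mathcal P_{\mathcal T}}P\left(|\hat\beta-\beta|>\frac{c_A}{K\log(mn)\log m}\right)>\frac14 .$$

For a given weighting matrix, the MD estimator is linear in the first-stage coefficients. Corollary 1 shows that no change of first stage, instruments or weights within these bounds gives a polynomial rate when $K$ is fixed.

**Remark 2 (Random effects and smoothness).** In the proof, the $\alpha_j$ are i.i.d. with mean zero, and their distribution does not depend on the regressors. A random effects assumption therefore does not help, and the bounds also cover a randomized group-level treatment $x_{ij}=x_j$. Further smoothness does not restore a polynomial rate either. Taking $\delta=(\epsilon\eta)^{k+1}/20$ in the proof of (i) gives densities with $k$ bounded derivatives and a lower bound of order $((b+\log m)\log m)^{-(k+1)/2}$.

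### 3.2 Any Number of Passes

**Theorem 2 (Multi-pass lower bound).** *Let $1\le b\le m$ and $\Lambda^3\le m$. For all regressors with $|x_{ij}|\le1$,*

$$\mathcal R_\infty(b,\mathcal P)\ge c\,(m^3b\Lambda^2)^{-2/7}.$$

*The bound remains valid if all the $\alpha_j$ are known to be zero.*

For large $m=n$ and $A\ge1$, an error of $A/n$ thus requires

$$b\ge cA^{-7/2}\sqrt n/\log^2n .$$

In particular, an iterative method that extracts a fixed number of statistics from each group in each pass needs nearly $\sqrt n$ passes to reach the pooled rate.

## 4 Estimators that Attain the Bounds

### 4.1 A Four-Pass Estimator

Let $m=n$ and $h=n^{-1/4}$. With about $\sqrt n$ bits per group, we can locate every time effect to within about $h$. This can leave a bias of order $h^2$, far above $1/n$. We remove it by locating a random fraction $4^{-l}$ of the time effects to within about $2^{-l}h$, for each level $l$, and reweighting the resulting changes in the score. Every level costs about the same number of bits.

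**Notation.** For $n\times n$ arrays, products are entrywise and $\langle u,v\rangle=n^{-2}\sum_{i,j}u_{ij}v_{ij}$, with norm $\|\cdot\|$. Let $V$ be the space of arrays

$$v_{ij}=x_{ij}v_0+v^G_j+v^T_i,\qquad \textstyle\sum_jv_j^G=0 .$$

Set $(\Pi v)_{ij}=x_{ij}v_0+v_j^G$ and $a=\ddot x/\|\ddot x\|^2$, so that $\langle a,v\rangle=v_0$. For an array $\omega$, define $J_\omega:V\to V$ by $\langle J_\omega v,v'\rangle=\langle\omega v,v'\rangle$.

Assign each cell at random to one of nine folds, and let $w^s$ be $9$ times the indicator of fold $s$. A $\pi$-subsample keeps each cell independently with probability $\pi$. All randomizations are independent and are part of the seed.

**Step 1 (Pilot).** On an $h^2$-subsample of fold 1, minimize the check loss over the parameters of (1), each restricted to $n^{-1}\mathbb Z\cap[-C_0,C_0]$. Write the fit as $\tilde q_{ij}=x_{ij}\tilde\beta+\tilde\alpha_j+\tilde\lambda_i$, with $\sum_j\tilde\alpha_j=0$.

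On an $h^2$-subsample of fold 2, let $\check\alpha_j$ be the sample $\tau$ quantile of $y_{ij}-x_{ij}\tilde\beta-\tilde\lambda_i$ in group $j$. Let $\check\lambda_i$ be that of $y_{ij}-x_{ij}\tilde\beta-\tilde\alpha_j$ in period $i$. Set $\check q_{ij}=x_{ij}\tilde\beta+\check\alpha_j+\check\lambda_i$.

**Step 2 (Instrument).** On an $h$-subsample of fold 3, set

$$\omega_{ij}=\frac9{2h^2}\,1\{|y_{ij}-\check q_{ij}|\le h\},$$

and set $\omega_{ij}=0$ elsewhere. Let $\hat J=J_\omega$. Let $z$ be $\hat J^{-1}a$ with its entries truncated at $\pm\log n$.

**Step 3 (Multilevel score).** This step takes as input an array $g\in\Pi V$ and two folds $A,B$. Let $L=\lceil\log_2(1/h)\rceil$. For $l=0,\dots,L$, let $\hat\lambda_{il}$ be the sample $\tau$ quantile of $y_{ij}-g_{ij}$ in period $i$, on a $\min(1,4^lh^2)$-subsample of fold $A$. Draw independent $I_{il}\sim\text{Bernoulli}(4^{-l})$. With $\psi_{ijl}=\tau-1\{y_{ij}\le g_{ij}+\hat\lambda_{il}\}$, define

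$$\Psi_{ij}=w^B_{ij}\Big[\psi_{ij0}+\sum_{l=1}^L4^lI_{il}(\psi_{ijl}-\psi_{ij,l-1})\Big].$$

Define $S\in V$ by $\langle S,v\rangle=\langle\Psi,\Pi v\rangle$ for all $v\in V$, and set $g^+=g+\Pi\hat J^{-1}S$.

**Step 4 (Three rounds).**

1. Apply Step 3 to $g^1=\Pi\check q$ with folds $(4,5)$. Truncate each group effect of $g^+$ to within $h\log n$ of the corresponding effect of $g^1$. Recenter the effects to sum to zero, and call the result $g^2$.
2. Apply Step 3 to $g^2$ with folds $(6,7)$, and set $g^3=g^+$.
3. Compute $\Psi$ from $g^3$ with folds $(8,9)$, and return $\hat\beta=\langle a,g^3\rangle+\langle z,\Psi\rangle$.

The estimator returns zero if a step is undefined or a group exhausts its bits. Appendix A.4 describes the reports and their rounding.

**Theorem 3 (Four-pass upper bound).** *Let $m=n$ and let Assumption 3 hold. The estimator can be implemented in four passes with $b\le C\sqrt n\log^2n$, and*

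$$\sup_{P\in\mathcal P}P\left(|\hat\beta-\beta|>\frac{(\log n)^C}n\right)\to0,$$

*uniformly over the regressors allowed by Assumptions 1 and 3.*

### 4.2 The One-Pass Rate

In one pass, the groups can report the rounded outcomes of a square subpanel. The second stage can then run the estimator of Section 4.1 by itself.

**Corollary 2 (One-pass minimax rate).** *Let Assumption 3 hold and $C\le b\le\min(m,n)$. For each $\mathcal Q\in\{\mathcal P,\mathcal P_{\mathcal T},\mathcal P_{\rm loc}\}$,*

$$\frac c{(b+\Lambda^3)\Lambda^3}\le\mathcal R_1(b,\mathcal Q)\le\frac{(\log b)^C}b .$$

In this range, and up to logarithmic factors, no first stage has a better worst-case rate than forwarding about $b$ raw observations and discarding the rest. Theorem 1(i) and Corollary 2 with $b=n$ give the one-pass entry in Table 1. Theorems 2 and 3 give the multi-pass entry.

## 5 Conclusion

The restriction on time effects noted by Melly and Pons (2025) applies to every estimator built from short group summaries. With one pass, the length of the summary determines the worst-case rate. In square panels, repeated passes reduce the length needed for the pooled rate from about $n$ to about $\sqrt n$, and no further.

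Several questions remain open. Our bounds differ by logarithmic factors. With several passes, we find the budget needed for the pooled rate but not the best rate for smaller budgets. We do not know whether Theorem 2 holds for $\mathcal P_{\rm loc}$ or $\mathcal P_{\mathcal T}$. Finally, Theorem 3 gives a rate and not a limiting distribution.

## Appendix A: Proofs

Let $M$ denote all the reports. The lower bounds use the following reduction. Take two mixtures of distributions in $\mathcal Q$. Suppose that $\beta$ is constant within each mixture and that the two values differ by $2\delta$. If, for every procedure, the two laws of the information available to the second stage are at total variation distance less than $1/2$, then $\mathcal R\ge\delta$. Otherwise, choosing the value nearer to $\hat\beta$ would give a test with both error probabilities at most $1/4$.

### A.1 Proof of Theorem 1: One Pass

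We use the Bonami–Beckner inequality (O'Donnell, 2014, Chapter 9). For independent uniform signs $\xi_i$, any real function $F$ and $\rho\in[0,1]$,

$$\sum_I\rho^{|I|}\Big(E\Big[F(\xi)\prod_{i\in I}\xi_i\Big]\Big)^2\le\big(E|F(\xi)|^{1+\rho}\big)^{2/(1+\rho)} .$$

**Lemma 1 (Information in one pass).** *Let $s_1,\dots,s_n$ be i.i.d., let $\kappa\in(0,1)$, and let $\phi$ and $p_{ij}(\cdot|s)$ be densities. Let $g$ satisfy $|g|\le1$, $\int g(s,y)\phi(y)dy=0$ for all $s$, and $Eg(s_1,y)=0$ for all $y$. Given $s$ and an array $\theta$, let the outcomes be independent with densities*

$$(1-\kappa)\,p_{ij}(y|s_i)+\kappa\,\phi(y)\,\big(1+\theta_{ij}g(s_i,y)\big). \tag{2}$$

*For any one-pass procedure with $b$ bits, the two laws of $(U,s,M)$ are within total variation distance $1/4$ in each of the following comparisons.*

*(a) $\theta=0$ against $\theta_{ij}=\eta x_{ij}$, where $\eta^2\le1/(32mb)$.*

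*(b) $\theta_{ij}=\eta r_j$ with all $r_j$ even, against the same with all $r_j$ odd. Here $D\ge\log_2(4m)$ is an integer and $\eta^2\le1/(4D(b+D))$. The $r_j+D$ are i.i.d. $\mathrm{Binomial}(2D,1/2)$, conditioned on the parity of $r_j$ and independent of $s$.*

*Proof.* Given $(U,s)$, the reports are independent across groups. It suffices to bound the expected conditional distance for each group and add the bounds.

Fix $j$, and let $S$ be the set of periods in which $y_{ij}$ comes from the second component of (2). The law of $S$ and of the outcomes outside $S$ does not depend on $\theta$. Conditioning on them can only increase the expected distance. The report then partitions $\mathbb R^S$ into at most $2^b$ sets $A$. Given this partition, the variables $(s_i)_{i\in S}$ are still i.i.d., and we write $E_S$ for the expectation over them.

For $I\subset S$, put

$$c_I(A)=\int_A\prod_{i\in I}g(s_i,y_i)\prod_{i\in S}\phi(y_i)\,dy_i,\qquad\mu_A=c_\emptyset(A).$$

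We discard the sets with $\mu_A=0$. Then

$$P(A\mid s,\theta)=\sum_Ic_I(A)\prod_{i\in I}\theta_{ij}.$$

Since $Eg(s_i,y)=0$, the $c_I(A)$ are orthogonal under $E_S$.

For fixed $s$, draw $y_i\sim\phi$ independently, and then independent signs $\xi_i$ with conditional means $g(s_i,y_i)$. These signs are uniform. The function $F(\xi)=P(y\in A|\xi)$ takes values in $[0,1]$ and satisfies $E[F\prod_{i\in I}\xi_i]=c_I(A)$. The Bonami–Beckner inequality and concavity give, for $\rho,t\in[0,1]$,

$$\sum_I\rho^{|I|}c_I(A)^2\le\mu_A^{2/(1+\rho)}\le\mu_A^{2-2\rho},\qquad\sum_A\mu_A^{1-t}\le2^{bt}. \tag{3}$$

**Part (a).** Take $\rho=1/(2b)\ge\eta^2$. By orthogonality and (3), the expected $\chi^2$ divergence for group $j$ is at most

$$\sum_A\mu_A^{-1}E_S\sum_{I\ne\emptyset}\eta^{2|I|}c_I(A)^2\le\frac{\eta^2}\rho\sum_A\mu_A^{1-2\rho}\le4b\eta^2 .$$

The total Kullback–Leibler divergence is therefore at most $4mb\eta^2\le1/8$. Pinsker's inequality gives the claim.

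**Part (b).** Each parity has probability $1/2$. The difference between the $t$-th moments of $\eta r_j$ under the two hypotheses is

$$d_t=2\cdot4^{-D}\sum_{r=-D}^D(-1)^r\binom{2D}{D+r}(\eta r)^t .$$

This is a finite difference of order $2D$, so it vanishes for $t<2D$. Take $\rho=D/(b+D)$, so that $D|\eta|\le\sqrt\rho/2$. For $t\ge2D$,

$$|d_t|\le2(D|\eta|)^t\le2\cdot4^{-D}\rho^{t/2}.$$

The expected total variation distance for group $j$ is thus at most

$$\frac12\sum_A\Big(E_S\sum_Id_{|I|}^2c_I(A)^2\Big)^{1/2}\le4^{-D}\sum_A\mu_A^{1-\rho}\le4^{-D}2^{b\rho}\le2^{-D}\le\frac1{4m}.\qquad\blacksquare$$

*Proof of Theorem 1.* **Part (i).** Choose $\epsilon>0$ with $\mathcal T\subset[5\epsilon,1-5\epsilon]$. Let $\phi_0$ be a smooth density supported in $[-1,1]$. In Lemma 1, take uniform signs $s_i$, $\kappa=4\epsilon$, and

$$\phi(y)=\tfrac12\phi_0(y)+\tfrac14\phi_0(y-8)+\tfrac14\phi_0(y+8).$$

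Let $g(s,y)=s$ for $|y|\le1$, and $g(s,y)=-s$ otherwise.

Let $p\ge0$ be smooth, even and supported in $[-1,1]$, with integral $1-4\epsilon$ and $p(w)=1$ for $|w|\le\frac12-3\epsilon$. Let $p_{ij}(\cdot|s_i)$ be the density of

$$4s_i+w+x_{ij}\,\delta\cos\frac{\pi(w+\epsilon s_i+\frac12-\tau)}{\epsilon\eta},\qquad w\sim\frac p{1-4\epsilon},$$

where $0<\eta\le1$ and $0\le\delta\le(\epsilon\eta)^2/20$. As a function of $w$, this expression has first derivative in $[1/2,3/2]$ and second derivative bounded by $1/2$. Hence the density (2) and its derivative are uniformly bounded.

The first component of (2) is supported in $4s_i+[-3/2,3/2]$, where $\phi$ vanishes. The mass to the left of this interval is $\epsilon(3+\theta_{ij})$ if $s_i=1$, and $\epsilon(1+\theta_{ij})$ if $s_i=-1$. For $|w|\le\frac12-3\epsilon$, the distribution function at the image of $w$ is therefore $\frac12+w+\epsilon(s_i+\theta_{ij})$. For every $u\in\mathcal T$, the $u$ quantile is

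$$(4-\epsilon)s_i+u-\tfrac12-\epsilon\theta_{ij}+x_{ij}\,\delta\cos\frac{\pi(u-\tau-\epsilon\theta_{ij})}{\epsilon\eta}, \tag{4}$$

and the density there is at least $2/3$. We take $(4-\epsilon)s_i+u-\frac12$ as the time effect.

First use comparison (a), with $\delta=0$ and $\eta^2=1/(32mb)$. By (4), the model holds on $\mathcal T$ with $\alpha_j=0$ and slope $0$ or $-\epsilon\eta$. This gives the first term of the bound.

Next use comparison (b), with $D=\lceil\log_24m\rceil$, $\eta^2=1/(4D(b+D))$ and $\delta=(\epsilon\eta)^2/20$. By (4), the model holds on $\mathcal T$ with $\alpha_j=-\epsilon\eta r_j$ and slope

$$(-1)^{r_j}\,\delta\cos\frac{\pi(u-\tau)}{\epsilon\eta}.$$

This slope is common to all groups because the $r_j$ have the same parity. At $u=\tau$ it equals $\pm\delta$, which gives the second term.

**Part (ii).** Let $F_0$ be a distribution function with a smooth, compactly supported density, such that $F_0(0)=\tau$ and $F_0'$ equals a constant $p_0>0$ on $[-3,3]$. Let $\Gamma$ be smooth, with $\Gamma(t+1)=-\Gamma(t)$ and $\Gamma=1$ on $[-1/4,1/4]$. For a small constant $c_1$, put

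$$D=\lceil\log_24mn\rceil,\qquad N=2(D+4),\qquad h^2=\frac{c_1^2}{(b+\Lambda^3)\Lambda^3}.$$

Since $D,N\le C\Lambda$, we have $DhN^2\le Cc_1$.

Let $\chi$ be the convolution of $1_{[-3/2,3/2]}$ with $D+4$ uniform densities on $[-1/N,1/N]$. Then $\chi=1$ on $[-1,1]$, $\chi=0$ outside $[-2,2]$, and $|\chi^{(l)}|\le N^l$ for $l\le D+3$. Set $G(e)=\chi(e)\Gamma(Ne)$, so that $|G'|\le CN$ and $|G''|\le CN^2$.

Let the $N\lambda_i$ be i.i.d. $\mathrm{Binomial}(D,1/2)$, and draw $r_j$ as in comparison (b). Let $y_{ij}-\lambda_i$ have distribution function

$$F_0(e)+p_0hr_jG(e)-p_0x_{ij}h^2\chi(e)\Gamma(e/h). \tag{5}$$

For small $c_1$, each of the last two terms changes the density by at most $p_0/4$, and only on $[-2,2]$. Both terms have uniformly bounded second derivatives.

At $e=-hr_j+(-1)^{r_j}h^2x_{ij}$ we have $|e|\le1/(4N)$. Thus $G(e)=\chi(e)=1$ and $\Gamma(e/h)=(-1)^{r_j}$, so (5) equals $\tau$. The distribution belongs to $\mathcal P_{\rm loc}$, with $\alpha_j=-hr_j$ and $\beta=\pm h^2$.

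It remains to put (5) in the form (2). Define

$$\bar G(y)=EG(y-\lambda_1)=\Gamma(Ny)\,2^{-D}\sum_{t=0}^D(-1)^t\binom Dt\chi(y-t/N).$$

The sum is a finite difference of order $D$ with step $1/N$. It is bounded by $1$ and its derivative is bounded by $N$. Hence $|\bar G'|\le CN2^{-D}$.

Subtract $p_0hr_j\bar G'(y)$ from the density of each $y_{ij}$. The result has the form (2) with

$$s_i=\lambda_i,\quad\kappa\phi=\tfrac{p_0}2\,1_{[-2,3]},\quad g(\lambda,y)=\frac{G'(y-\lambda)-\bar G'(y)}{C_1N},\quad\eta=2C_1Nh,$$

where the constant $C_1$ makes $|g|\le1$. For small $c_1$, we have $\eta^2\le1/(4D(b+D))$. The subtraction changes the joint law by at most $CmnDhN2^{-D}\le1/20$ in total variation. By Lemma 1(b), the original laws of $(U,\lambda,M)$ are within distance $1/4+1/10<1/2$. This gives the bound $h^2$.

In both parts the time effects are functions of $s$, which Lemma 1 reveals to the second stage. $\blacksquare$

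### A.2 Proof of Corollary 1: Finitely Many Statistics

Round each statistic toward zero to a multiple of $(mn)^{-A-2}$. This changes $\hat\beta$ by at most $(mn)^{-2}$ and gives a one-pass estimator with $O(AK\Lambda)$ bits. Apply Theorem 1(i). Since $K\le n$, the rounding error is negligible relative to the lower bound. $\blacksquare$

### A.3 Proof of Theorem 2: Any Number of Passes

**Lemma 2 (Information about a quadratic form).** *Let the $t_{ij}$ be independent two-valued random variables with mean zero and $|t_{ij}|\le2$, and let group $j$ hold $(t_{ij})_{i\le n}$. Let $M$ be the reports of a deterministic multi-pass procedure with $b$ bits. If $|\gamma_i|\le1$ and $|\varphi|\le1$, then*

$$\Big|E\Big[\varphi(M)\sum_i\gamma_i\sum_{j\ne j'}t_{ij}t_{ij'}\Big]\Big|\le Cm\sqrt{b\Lambda}.$$

*Proof.* For a set $A$ of groups, put

$$X_i=\gamma_i\sum_{j\in A}t_{ij},\qquad Y_i=\sum_{j\notin A}t_{ij},\qquad Q=\sum_iX_iY_i .$$

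The quadratic form in the lemma is four times the average of $Q$ over all $A$. It suffices to show that $E(E[Q|M])^2\le Cm^2b\Lambda$ for each $A$.

The inputs that produce a given value of $M$ form a product set, because each bit restricts the input of only one group. The groups are therefore independent given $M$. Define

$$\bar X_i=E[X_i\mid M,(t_{lj})_{l<i,\,j\in A}],\qquad\bar Y_i=E[Y_i\mid M,(t_{lj})_{l>i,\,j\notin A}],$$

and $\Delta_i=(X_i-\bar X_i)(Y_i-\bar Y_i)$.

Expectations given $M$ factor over $A$ and its complement, so $E[\Delta_i|M]=0$. For $l\ne i$, $\Delta_i$ is orthogonal to both $X_lY_l$ and $\Delta_l$: the factor over $A$ vanishes if $l<i$, and the other factor vanishes if $l>i$. Moreover,

$$E[\Delta_iX_iY_i|M]=E[\Delta_i^2|M]=E[X_i^2-\bar X_i^2|M]\;E[Y_i^2-\bar Y_i^2|M].$$

Since $EQ^2=\sum_iEX_i^2Y_i^2$, it follows that

$$E(E[Q|M])^2\le E\Big(Q-\sum_i\Delta_i\Big)^2=\sum_iE[X_i^2Y_i^2-\Delta_i^2]\le\sum_iE[\bar X_i^2Y_i^2+X_i^2\bar Y_i^2]. \tag{6}$$

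We bound the first sum on the right. The second is handled in the same way, with the order of the periods reversed.

By conditional independence, $\bar X_i=\gamma_i\sum_{j\in A}\mu_{ij}$, where $\mu_{ij}=E[t_{ij}|M,(t_{lj})_{l<i}]$. For distinct $j,j'\in A$, factoring given $M$ yields

$$E[\mu_{ij}\mu_{ij'}Y_i^2]=E[t_{ij}t_{ij'}Y_i^2]=0 .$$

Now fix $j\in A$ and condition on the inputs $t_{-j}$ of the other groups. This does not change $\mu_{ij}$, and $M$ then takes at most $2^b$ values. By Pinsker's inequality, $\mu_{ij}^2$ is at most $8$ times the divergence of the conditional law of $t_{ij}$ from its marginal law. The chain rule for mutual information then gives

$$\sum_iE[\mu_{ij}^2\mid t_{-j}]\le8b\log2 .$$

Hoeffding's inequality gives $E\max_iY_i^2\le Cm\Lambda$. Therefore

$$\sum_iE[\bar X_i^2Y_i^2]\le\sum_{j\in A}E\Big[\max_iY_i^2\sum_i\mu_{ij}^2\Big]\le Cm^2b\Lambda.\qquad\blacksquare$$

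*Proof of Theorem 2.* **The two hypotheses.** Let $h=c_1(m^3b\Lambda^2)^{-1/7}$ for a small constant $c_1$. Take $F_0,p_0,\Gamma$ as in the proof of Theorem 1(ii). Let $\chi_0$ be smooth, equal to $1$ on $[-3,3]$ and to $0$ outside $[-4,4]$. Put $\Gamma_u(t)=\chi_0(t)\Gamma(t-u)$. Let $\phi_+$ and $\phi_-$ be smooth densities supported in $[1,2]$ and $[-2,-1]$.

Let the $v_i$ be i.i.d. with density $T(v)=(2-|v|)_+/4$. Set $u_i=v_i$ under the hypothesis $+$, and $u_i=v_i+1$ under the hypothesis $-$. Give $y_{ij}$ the density

$$F_0'(y)+p_0hv_i\big(\phi_+(y)-\phi_-(y)\big)-p_0x_{ij}h\,\Gamma_{u_i}'(y/h). \tag{7}$$

On $[-1,1]$, its distribution function is

$$\tau+p_0\big(y-hv_i-x_{ij}h^2\Gamma_{u_i}(y/h)\big).$$

Under the hypothesis $\pm$, this equals $\tau$ at $y=hv_i\pm h^2x_{ij}$. For small $c_1$ the distribution belongs to $\mathcal P$, with $\alpha_j=0$, $\lambda_i=hv_i$ and $\beta=\pm h^2$.

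Choose $\kappa\in(0,1)$ with $\kappa\phi_\pm\le p_0$. We generate (7) as follows. Draw signs $\xi_{ij}$, independent given $v$, with means $\mu_i=2p_0hv_i/\kappa$. Mark each cell with probability $\kappa$. In a marked cell, draw one value from $\phi_+$ and one from $\phi_-$, and let $\xi_{ij}$ select the outcome. In an unmarked cell, draw from the remaining part of (7), which depends on $v_i$ only through $u_i$.

Let $Z$ consist of the seed, the marks, the two values in each marked cell, and the unmarked outcomes. Given $Z$, the procedure is a deterministic procedure applied to the signs. For a test $\varphi$ based on $(U,M)$, the polynomial $\Phi(v)=E[\varphi|Z,v]$ is the same under both hypotheses.

**The law of $v$ given $Z$.** The likelihood of $u_i$ based on $Z$ is proportional to

$$L_i(u)=\prod_{j\text{ unmarked}}\big(1-x_{ij}h\,\Gamma_u'(y_{ij}/h)\big),$$

which has period $2$. For all $v$,

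$$\sum_{r\in\mathbb Z}T(v+2r)=\tfrac12,\qquad\sum_{r\in\mathbb Z}(v+2r)T(v+2r)=0 .$$

By the first identity, $\int T(v)L_i(v)dv=\int T(v)L_i(v+1)dv$. So $Z$ has the same law under both hypotheses. Given $Z$, the $v_i$ are independent, with densities $\pi_i^+\propto TL_i$ or $\pi_i^-\propto TL_i(\cdot+1)$. By the second identity, both densities have mean zero.

Given $v$, each cell contributes to $\log L_i(u)$ an independent term that is bounded by $Ch$ and is nonzero with probability at most $Ch$. Its mean is $O(h^3)$ because $\int\Gamma_u'=0$. It is also $Ch$-Lipschitz in $u$. Apply Bernstein's inequality on a grid of mesh $1/m$, and use $mh^3\le1$. With probability at least $9/10$,

$$\max_i\sup_u|\log L_i(u)|\le\eta:=C\big(\sqrt{mh^3\Lambda}+h\Lambda\big).$$

Since $\Lambda^3\le m$, we have $\eta\le Cc_1$. Fix $Z$ in this event. Then $|\pi_i^\pm-T|\le C\eta T$ and $\pi_i^\pm\ge T/2$.

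Define

$$W_i(v)=\int_{-2}^v(v-t)(\pi_i^+-\pi_i^-)(t)\,dt .$$

The two densities have equal mass and equal mean, so $W_i$ and $W_i'$ vanish at $\pm2$. Integrating from the nearer endpoint gives $|W_i(v)|\le C\eta(2-|v|)^3\le C\eta T(v)$.

**Interpolation.** For $s\in[0,1]$, let $E_s$ be the expectation under independent $v_i$ with densities $\pi_{i,s}=s\pi_i^++(1-s)\pi_i^-$. Two integrations by parts give

$$\frac d{ds}E_s\Phi(v)=E_s\sum_i\frac{W_i(v_i)}{\pi_{i,s}(v_i)}\,\partial_i^2\Phi(v).$$

The ratios in this sum are bounded by $C\eta$. Differentiating $\prod_j(1+\mu_i\xi_{ij})$ twice gives

$$\partial_i^2\Phi(v)=\Big(\frac{2p_0h}\kappa\Big)^2E\Big[\varphi\sum_{j\ne j'}t_{ij}t_{ij'}\,\Big|\,Z,v\Big],\qquad t_{ij}=\frac{\xi_{ij}}{1+\mu_i\xi_{ij}} .$$

Given $(Z,v)$, the $t_{ij}$ satisfy the conditions of Lemma 2, because $|\mu_i|\le1/2$ for small $c_1$. Hence

$$|E_1\Phi-E_0\Phi|\le C\eta h^2m\sqrt{b\Lambda}\le C\big(c_1^{7/2}+c_1^3m^{-2/7}b^{1/14}\Lambda^{9/14}\big)\le Cc_1^3 .$$

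The last step uses $b\le m$ and $\Lambda^3\le m$. The expectations of $\varphi$ under the two hypotheses differ by at most $1/10+Cc_1^3<1/2$. Thus $\mathcal R_\infty(b,\mathcal P)\ge h^2$. $\blacksquare$

### A.4 Proof of Theorem 3: The Four-Pass Estimator

We work along an arbitrary sequence of admissible regressors and distributions. We write $X\lesssim r$ for $X=O_p(r\log^Cn)$, where the exponent does not depend on the sequence. Normalize $\sum_j\alpha_j=0$. Let $f$ be the array $(f_{ij}(q_{ij}))$, and let $\psi_{ij}=\tau-1\{y_{ij}\le q_{ij}\}$. For an array $u$, let $\overline u$ be the array of period averages $n^{-1}\sum_ju_{ij}$. We first ignore rounding.

**Operators.** By Assumption 3, $|v_0|$ and the root mean squares of $v^G$ and $v^T$ are at most $C\|v\|$ for $v\in V$. Thus $\|\Pi\|\le C$ and $v_{ij}^2\le Cn\|v\|^2$. It follows that $J_\omega=\sum\omega_{ij}R_{ij}$ with $R_{ij}\succeq0$, $\sum R_{ij}=I$ and $\|R_{ij}\|\le C/n$.

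We use the matrix Bernstein inequality (Tropp, 2012). For independent centered symmetric $d\times d$ matrices $X_t$ with $\|X_t\|\le R$ and $\|\sum EX_t^2\|\le\sigma^2$,

$$P\Big(\Big\|\sum X_t\Big\|\ge r\Big)\le2d\exp\Big(-\frac{r^2/2}{\sigma^2+Rr/3}\Big).$$

For independent $\omega_{ij}\in[0,H]$ with bounded means and $H\le n$, it gives

$$\|J_\omega-EJ_\omega\|\lesssim\sqrt{H/n}. \tag{8}$$

Write $J_s=J_{w^sf}$. We have $J_f\succeq I/C_0$, and (8) gives $\|J_s-J_f\|\lesssim h^2$. With probability tending to one, every fold also has at least $n/10$ cells in every group and every period. From now on we condition on a fold assignment with these properties.

**Sample quantiles.** Take the cells of one fold in one group or one period. Let $d_{ij}$ be offsets that are independent of this fold and whose absolute values average at most $\rho=o(1)$ over these cells. Let $\bar F(s)$ be the average of $F_{ij}(q_{ij}+d_{ij}+s)$. Then

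$$|\bar F(0)-\tau|\le C_0\rho,\qquad\bar F'(s)\ge1/C_0-C_0(\rho+|s|).$$

So $\bar F(s^*)=\tau$ for some $s^*$ with $|s^*|\le C\rho$.

Let $\hat s$ be the sample quantile of $y_{ij}-q_{ij}-d_{ij}$ on a $\pi$-subsample, where $\pi\ge h^2$. With probability at least $1-n^{-3}$,

$$|\hat s-s^*|\le C\sqrt{\log n/(\pi n)}. \tag{9}$$

This follows from Bernstein's inequality, applied to the subsample sum of $1\{y_{ij}-q_{ij}-d_{ij}\le s\}-\tau$ at the two endpoints of the interval in (9).

**Steps 1 and 2.** Step 1 minimizes over at most $\exp(Cn\log n)$ arrays $v$. For each of them, the check loss at $v$ minus the check loss at $q$ is a sum of independent bounded terms. By Assumption 2 and $J_1\succeq cI$, its mean lies between $c$ and $C$ times $h^2n^2\|v-q\|^2$. Its variance is at most $C$ times its mean.

By Bernstein's inequality, with probability tending to one, every such difference is within half its mean plus $Cn\log n$ of that mean. Some candidate lies within $3/n$ of $q$ in every cell. Hence $\|\tilde q-q\|\le Ch\sqrt{\log n}$. Applying (9) to every group and period gives, with probability tending to one,

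$$\|\check q-q\|_\infty+\|g^1-\Pi q\|_\infty\le Ch\sqrt{\log n}. \tag{10}$$

Given Step 1, $E\omega_{ij}=w^3_{ij}\big(f_{ij}(q_{ij})+O(h\sqrt{\log n})\big)$ and $\omega_{ij}\le C\sqrt n$. By (8),

$$\|\hat J-J_s\|\lesssim h\ \text{ for every fold }s,\qquad\|\hat J^{-1}\|=O_p(1). \tag{11}$$

Let $z^*=J_9^{-1}a$, so that $\|z^*\|\le C$. Since $a$ is orthogonal to the group and time dummies, $w^9fz^*$ sums to zero in every group and every period. The equation for group $j$ bounds $|z^{*G}_j|$ by $C(|z_0^*|+n^{-1}\sum_i|z_i^{*T}|)\le C$. The equation for period $i$ bounds $|z_i^{*T}|$ in the same way. Hence

$$\|z^*\|_\infty\le C,\qquad\|z-z^*\|\lesssim h. \tag{12}$$

Let $\mathcal F$ be the information used in Steps 1 and 2. Call a random array $X$ *diffuse* if $\|X\|\lesssim h^2$ and $\langle X,u\rangle\lesssim h^3$ for every $\mathcal F$-measurable $u$ with $\|u\|\le1$. Sums of diffuse arrays are diffuse. So are their images under $\mathcal F$-measurable linear maps of norm $O_p(1)$, and so is any array with norm $\lesssim h^3$.

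**Step 3: the period quantiles.** Let $d=g-\Pi q$, and suppose that $\|d\|\lesssim\rho$ with $\rho\in\{h,h^2\}$. Since $d_{ij}=x_{ij}d_0+d_j^G$, its root mean square in every period is at most $C\|d\|$. By (9), uniformly in $i$ and $l$,

$$|\hat\lambda_{il}-\lambda_i|\lesssim\rho+2^{-l}h,\qquad|\hat\lambda_{il}-\hat\lambda_{i,l-1}|\lesssim2^{-l}h. \tag{13}$$

Define $e\in V$ by $e_{ij}=g_{ij}+\hat\lambda_{iL}-q_{ij}$. Then $\Pi e=d$ and $\|e\|\lesssim\rho$.

Consider the monotone function

$$H_i(s)=\frac1n\sum_jw^A_{ij}\big(1\{y_{ij}\le q_{ij}+d_{ij}+s\}-1\{y_{ij}\le q_{ij}\}\big).$$

Given $g$, and for $|s|\le\rho\log^Cn$, its mean is $\overline{w^Af(d+s)}_i$ up to an error $\lesssim\rho^2$. Its variance is $\lesssim\rho/n$. By Bernstein's inequality on a grid of mesh $1/n$ and monotonicity, it deviates from its mean by $\lesssim\sqrt{\rho/n}\le h\rho$, uniformly in $i$ and $s$.

Level $L$ uses the whole fold, so $H_i(\hat\lambda_{iL}-\lambda_i)=\overline{w^A\psi}_i+O(1/n)$. Therefore

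$$\big\|\overline{w^Afe}-\overline{w^A\psi}\big\|\lesssim h\rho. \tag{14}$$

The array $\overline{w^A\psi}$ is diffuse. Its expected squared norm is $O(1/n)$, and its inner product with an $\mathcal F$-measurable unit array has mean zero and variance $O(n^{-2})$.

**Step 3: the score.** Let $E'$ and $\mathrm{Var}'$ be conditional on $\mathcal F$, $g$ and all the $\hat\lambda_{il}$. The sum defining $\Psi$ telescopes in expectation. Thus, entrywise,

$$E'\Psi=-w^Bfe+O(e^2). \tag{15}$$

For an $\mathcal F$-measurable array $u$, put

$$\nu_i(u)=\sup_s\Big|\frac1n\sum_jw^B_{ij}u_{ij}f_{ij}(g_{ij}+s)\Big|,$$

where $s$ ranges over the convex hull of $\hat\lambda_{i0},\dots,\hat\lambda_{iL}$. Let $\delta_{il}=|\hat\lambda_{il}-\hat\lambda_{i,l-1}|$.

The average $n^{-1}\sum_jw^B_{ij}u_{ij}(\psi_{ijl}-\psi_{ij,l-1})$ has conditional mean at most $\delta_{il}\nu_i(u)$ in absolute value. Its conditional variance is at most $C\delta_{il}n^{-2}\sum_ju_{ij}^2$. Periods are conditionally independent. So the contribution of level $l\ge1$ to $\langle u,\Psi\rangle$ has variance at most

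$$\frac{4^l}{n^2}\sum_i\Big(\frac{C\delta_{il}}{n^2}\sum_ju_{ij}^2+\delta_{il}^2\nu_i(u)^2\Big).$$

Level $0$ has variance at most $C\|u\|^2/n^2$. Using (13), $2^lh\le2$ and $L\le C\log n$, we obtain, with a factor that does not depend on $u$,

$$\mathrm{Var}'\langle u,\Psi\rangle\lesssim h^8\|u\|^2+h^6\cdot\frac1n\sum_i\nu_i(u)^2. \tag{16}$$

**Step 3: the update.** Define $N\in V$ by

$$\langle N,v\rangle=\langle\Psi-E'\Psi,\Pi v\rangle+\langle\overline{w^A\psi},v-\Pi v\rangle .$$

We claim that $N$ is diffuse. The second term has been handled above. For the first, $n^{-1}\sum_i\nu_i(u)^2\le C\|u\|^2$, so (16) gives the required bound on inner products.

For the norm, let $u^j$ be $\sqrt n$ times the indicator of group $j$. Then $\Pi v$ is a combination of $x,u^1,\dots,u^n$ whose coefficient vector has Euclidean norm at most $C\|v\|$. Since $\nu_i(u^j)\le Cn^{-1/2}$, (16) gives

$$\mathrm{Var}'\langle x,\Psi\rangle+\sum_j\mathrm{Var}'\langle u^j,\Psi\rangle\lesssim h^6+nh^8\le2h^4 .$$

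This proves the claim.

Suppose in addition that $\|d\|_\infty\lesssim h$. Then $\|e^2\|\le\|e\|_\infty\|e\|\lesssim h\rho$. By (14) and (15), uniformly over unit $v\in V$,

$$\big|\langle S-N,v\rangle+\langle J_Be,\Pi v\rangle+\langle J_Ae,v-\Pi v\rangle\big|\lesssim h\rho .$$

By (11), $\|S-N+\hat Je\|\lesssim h\rho$. Since $g^+-\Pi q=\Pi(e+\hat J^{-1}S)$, we conclude that

$$\|g^+-\Pi q-\Pi\hat J^{-1}N\|\lesssim h\rho. \tag{17}$$

**Step 4.** In the first round, (10) allows $\rho=h$, and (17) gives $\|g^+-\Pi q\|\lesssim h^2$. With probability tending to one, every truncation interval contains the true $\alpha_j$, so truncation increases none of the errors in the group effects. Hence

$$\|g^2-\Pi q\|\lesssim h^2,\qquad\|g^2-\Pi q\|_\infty\lesssim h .$$

In the second round, (17) applies with $\rho=h^2$ and shows that $d=g^3-\Pi q$ is diffuse.

In the third round, $e-d$ is constant within periods. By (14),

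$$\overline{w^8f}\,(e-d)=\overline{w^8\psi}-\overline{w^8fd}$$

up to an array with norm $\lesssim h^3$. The entries of $\overline{w^8f}$ are bounded away from zero, so $e$ is diffuse.

Now $\langle a,g^3\rangle-\beta=\langle a,e\rangle=\langle w^9fz^*,e\rangle$. By (15),

$$\hat\beta-\beta=\langle w^9f(z^*-z),e\rangle+O(\|z\|_\infty\|e\|^2)+\langle z,\Psi-E'\Psi\rangle .$$

The first term is $\lesssim h\cdot h^3$, by (12) and because $e$ is diffuse. The second term is $\lesssim h^4$.

For the third term, recall that $w^9fz^*$ sums to zero in every period. Therefore

$$\nu_i(z)\le C\Big(\overline{|z-z^*|}_i+\overline{|d|}_i+\max_l|\hat\lambda_{il}-\lambda_i|\Big).$$

It follows that $n^{-1}\sum_i\nu_i(z)^2\lesssim h^2$, and (16) shows that the third term is $\lesssim h^4$. We conclude that $|\hat\beta-\beta|\lesssim h^4=1/n$.

**The reports.** Computing $\Psi$ requires $\hat\lambda_{il}$ only if $l=0$, $I_{il}=1$ or $I_{i,l+1}=1$, where $I_{i,L+1}=0$. The cells needed for these quantiles and for Step 1 are determined by the seed. Each cell is needed with probability at most $C(L+1)h^2$, independently across the periods of a group. The four passes are as follows.

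1. Each group reports the outcomes in these cells. With probability tending to one, no group has more than $C\sqrt n\log n$ of them.
2. Each group reports the positions of its nonzero $\omega_{ij}$. With probability tending to one, no group has more than $C\sqrt n$ of them. It also reports $\sum_i\Psi_{ij}$ and $\sum_ix_{ij}\Psi_{ij}$ for the first round. These sums determine $S$.
3. Each group reports the same two sums for the second round.
4. Each group reports $\sum_iz_{ij}\Psi_{ij}$ for the third round.

The sums are bounded by a power of $n$. Rounding them to multiples of $n^{-3}$ takes $O(\log n)$ bits and adds errors smaller than the remainders above.

To report the outcomes in finitely many bits, run the whole procedure on

$$y_{ij}'=n^{-3}\big(\lfloor n^3y_{ij}\rfloor+U_{ij}\big),$$

where the $U_{ij}$ are independent, uniform on $[0,1]$ and part of the seed. Each $y_{ij}'$ is conveyed exactly by $O(\log n)$ bits. By Assumption 2, its law is within total variation distance $Cn^{-3}$ of the law of $y_{ij}$. The replacement therefore changes every probability by at most $C/n$. In total, each group reports $O(\sqrt n\log^2n)$ bits. $\blacksquare$

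### A.5 Proof of Corollary 2: The One-Pass Rate

The lower bound follows from Theorem 1.

For the upper bound, let $k=\lfloor cb/\log b\rfloor$. In any panel, the mean square of $\ddot x$ is one quarter of the average of $(x_{ij}-x_{i'j}-x_{ij'}+x_{i'j'})^2$ over all $i,i',j,j'$. Averaging this identity over the $k\times k$ subpanels shows that one of them has within variation at least $(1-1/k)^2c_0\ge c_0/4$.

Each group in this subpanel reports $\lfloor k^3y_{ij}\rfloor$ for its $k$ periods. This takes at most $Ck\log k\le b$ bits when $c$ is small. The second stage forms the $y_{ij}'$ and computes the estimator of Theorem 3 on the subpanel. For $b\ge C$, its error is at most $(\log b)^C/b$ with probability at least $3/4$, uniformly over $\mathcal P$. $\blacksquare$
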